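# A Two-Sided Spectral Characterization of Generalization in GCNs: How Much of the Curse of Dimensionality Remains

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem bounds the generalization error of graph convolutional networks (GCNs) by covering numbers of their filter spectra. We replace it with a sharper bound and show that the new bound is attained. Two scales matter: the fluctuation $\kappa$ of the loss and the amplitude $\rho$ of the signals. For multi-layer, multi-channel GCNs with a Lipschitz loss, the error is $O(\kappa\sqrt{D/N})$, where $D$ is a multiscale entropy of the spectra at total resolution $\kappa/\rho$. A similar bound holds for smooth losses. For every compact class of single-channel spectra we prove a one-layer lower bound, which matches up to a universal constant once $N$ exceeds the sup-norm entropy of the class. For Lipschitz spectra the rate improves from $N^{-1/6}$ to $N^{-1/2}$. With white Gaussian signals on $n$ nodes, their worst-case error is $\Theta(n^{1/4}/\sqrt N)$.

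## 1 Introduction

A graph filter can have many coefficients, but it acts on a signal only through its values at the graph frequencies. The paper *A Spectral Characterization of Generalization in GCN: Escaping the Curse of Dimensionality*, cited below as SCG, turns this observation into a generalization bound. Its main theorem covers the set of spectra at a single scale. It deduces rates of $\tilde O(\sqrt{Ln/N})$ for bounded spectra, $N^{-1/6}$ for Lipschitz spectra, and $\tilde O(N^{-(2k-1)/4k})$ for low-pass spectra of order $k$. The last two are presented as independent of the number of nodes $n$.

This leaves open which property of the spectra determines the error, and whether regular spectra really remove the dependence on $n$. Both questions are delicate for high-dimensional inputs. A white Gaussian signal has norm about $\sqrt n$, yet its Lipschitz functions fluctuate by only $O(1)$. A sharp bound has to account for both facts.

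**Paper contributions.**

**(i).** We bound the error of deep, multi-channel GCNs by a spectral chaining dimension. The bound has no additive discretization error and no factor of the output dimension (Theorem 1).

**(ii).** We prove a matching one-layer lower bound for each single-channel filter class separately (Theorem 2).

**(iii).** We obtain the rate $N^{-1/2}$, without logarithms in $N$, in all three regimes of SCG (Corollaries 1–3).

**(iv).** For Lipschitz spectra and white Gaussian signals, we show that order $\sqrt n$ samples are sufficient and, in the worst case, necessary for every algorithm (Theorem 3). A polynomial dependence on $n$ persists for ReLU networks (Proposition 2).

Section 2 describes the problem and earlier work, §3 states the results, and §4 concludes. The main proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_{\psi_2}=\inf\{a:\mathbb Ee^{X^2/a^2}\le2\}$. The size of a smallest $\varepsilon$-net of $A$ is $\mathcal N(A,d,\varepsilon)$. Unsubscripted $c,C$ are positive universal constants that may change from line to line. The vector $s$ has independent uniform signs as entries.

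## 2 Problem Formulation

**Graph convolutional networks.** Layer $l\in[L]$ has a fixed symmetric graph operator $S_l$, with an orthonormal eigenbasis and eigenvalues $\lambda_j$. A signal $z$ with $C_{l-1}$ channels has Fourier coefficients $\hat z_j\in\mathbb R^{C_{l-1}}$. A filter bank has a *spectrum* $h=(h_j)_j$ with $h_j\in\mathbb R^{C_l\times C_{l-1}}$, and its output $h*z$ has coefficients $h_j\hat z_j$. For polynomial filters, $h_j$ is the matrix of their values at $\lambda_j$.

For $H=(h^1,\dots,h^L)$ the network is
$$z_0=x,\qquad z_l=\Psi_l(h^l*z_{l-1}),\qquad \Phi_H(x)=z_L .$$
Each $h^l$ ranges over a nonempty compact set $T_l$. The fixed map $\Psi_l$ combines activation and pooling. As in SCG, it need not act entrywise.

**Statistical learning problem.** We observe $N$ independent pairs $(x_i,y_i)\sim\mu$. Let $R(H)=\mathbb E\,\ell(y,\Phi_H(x))$, let $R_N$ be its empirical version, and put
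$$\mathrm{GE}(H)=|R(H)-R_N(H)|.$$
We denote any minimizer of $R_N$ by $\hat H_N$.

**Existing approaches to generalization theory.**

- *Norm-based bounds for graph networks.* Garg et al. (2020) use Rademacher complexity, while Liao et al. (2021) and Yi (2026) use PAC-Bayes arguments. Martirosyan et al. (2026) give transductive bounds in the Fourier domain, in terms of coefficient norms and input energy.
- *Composition bounds.* These include layerwise covering (Bartlett et al., 2017), vector contraction (Maurer, 2016), and chain rules (Maurer, 2014; Chu & Raginsky, 2023). They pay for the full amplitude of the signals. Iterating Maurer's chain rule also loses a constant factor per layer.
- *Concentration with a single net.* Bubeck & Sellke (2021) and SCG apply a union bound over one net. The union bound pays only for fluctuations, but the discretization error pays for the amplitude and is not divided by $\sqrt N$.

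**Limitations of prior approaches.** Theorem 1 of SCG asserts that, with probability at least $1-\delta$,
$$\mathrm{GE}(\hat H_N)\le\inf_{0<\eta\le K_0}\Big\{2\eta+K_0\sqrt{\big(\ln(3/\delta)+\mathcal E(\eta/K'')\big)/(2N)}\Big\}.\tag{1}$$
Here $\mathcal E$ is the metric entropy of the spectra, summed over layers and channel pairs. The constant $K_0$ is proportional to the output dimension, and $K''$ grows with $\mathbb E|x|$. Balancing the two terms is what slows the rate.

The hypothesis of (1) also needs a repair. It asks only that $x$ be a sub-Gaussian vector, whereas the argument needs nonlinear functions of $x$ to concentrate.

**Proposition 1.** *Inequality (1) can fail for an input that is sub-Gaussian in the usual sense.*

*Proof.* Let $x=Bs\in\mathbb R^n$, with $B$ an independent uniform bit. This vector has variance proxy $1$. Take the $1$-Lipschitz target $y=|x|$, the loss $(y-\hat y)^2/2$, and the class containing only the zero network. Then $K_0=1$ and $\mathcal E=0$. For odd $N$, however, $\mathrm{GE}=\frac n2|N^{-1}\sum_iB_i-\frac12|\ge n/(4N)$, which is unbounded in $n$. ∎

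We therefore make the fluctuation of the loss an explicit parameter.

## 3 Main Result

We give the assumptions in §3.1, the upper and lower bounds in §3.2, and their consequences in §3.3.

### 3.1 Standing Assumptions

Put $\|h\|_\infty=\max_j\|h_j\|_{\rm op}$.

**Assumption 1.** *Each $\Psi_l$ is $1$-Lipschitz, and $\|h\|_\infty\le1$ on each $T_l$. The loss is $\ell=f^p$, where $p\in\{1,2\}$ and $f(y,\cdot)$ is $G$-Lipschitz.*

The bound on $\|h\|_\infty$ is a normalization. If the layers have bounds $b_l$, divide $h^l$ by $b_l$ and $z_l$ by $b_1\cdots b_l$. This multiplies $G$ by $b_1\cdots b_L$.

Every nonnegative $\zeta$-smooth loss satisfies $|\nabla\ell|^2\le2\zeta\ell$, so it is covered with $p=2$ and $G=\sqrt{\zeta/2}$ (see Zhou et al., 2023, for such losses). Convexity is not required.

Write $f_H=f(y,\Phi_H(x))$ and $U(x)=|x|+\sum_l|\Psi_l(0)|$, so that $|z_l|\le U(x)$ for all $l$.

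**Assumption 2.** *There are $0<\kappa\le\rho$ such that $\|f_H-\mathbb Ef_H\|_{\psi_2}\le\kappa$ for every $H$, and $G\|U\|_{\psi_2}\le\rho$.*

For example, take the data model of SCG, $y=g(x)+e$ with $g$ being $L_g$-Lipschitz and $e$ independent of $x$. Suppose $f$ is also $G$-Lipschitz in $y$. If $x\sim N(0,\sigma^2I_n)$ and $e\sim N(0,\sigma_e^2I)$, Gaussian concentration allows $\kappa=CG((1+L_g)\sigma+\sigma_e)$. In contrast, $G\|U\|_{\psi_2}\asymp G\sigma\sqrt n$ when all $\Psi_l(0)=0$. For general sub-Gaussian $x$ and $e$, the same choice of $\kappa$ works after multiplying $\sigma$ and $\sigma_e$ by the square roots of the respective dimensions.

**Spectral representation.** An *energy profile* is a family $Q=(Q_j)$ of positive semidefinite matrices with $\sum_j\operatorname{tr}Q_j=1$. It defines the seminorm
$$\|h\|_Q^2=\sum_j\operatorname{tr}(h_jQ_jh_j^\top)\le\|h\|_\infty^2 .$$
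For one channel, $Q$ is a probability distribution on the frequencies.

**Definition 1 (Spectral chaining dimension).** *A $(D,r)$-chain for a semi-metric space $(A,d)$ consists of nonempty sets $A_m\subseteq A$, one for each integer $m\ge0$ with $D4^m\le N$, such that*
$$\ln|A_m|\le D4^m,\qquad \sup_{a\in A}\sum_m2^md(a,A_m)\le r .$$
*We let $\mathfrak D_N(T,\varepsilon)$ be the least integer $D\ge1$ such that $(T,\|\cdot\|_Q)$ has a $(D,\varepsilon)$-chain for every $Q$.*

The chain may depend on $Q$, and $D=N+1$ qualifies vacuously. Dropping the first set of a chain shows that
$$\mathfrak D_N(T,\varepsilon/2)\le4\,\mathfrak D_N(T,\varepsilon).\tag{2}$$
The definition is a truncated form of Talagrand's $\gamma_2$ functional (Talagrand, 2021). Taking the worst case over measures follows the theory of uniform Donsker classes (Giné & Zinn, 1991).

### 3.2 Matching Generalization Bounds for GCNs

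**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. Choose $\varepsilon_l\ge0$ with $\varepsilon=\sum_l\varepsilon_l\le1$, and $\delta\in(0,1]$. Define*
$$D=\sum_l\mathfrak D_N(T_l,\varepsilon_l),\quad D_\infty=\sum_l\ln\mathcal N(T_l,\|\cdot\|_\infty,\varepsilon_l),\quad K=\kappa+\rho\varepsilon,\quad t=\ln(e/\delta).$$
*If $\varepsilon=1$, one may set $D_\infty=0$ instead. Suppose $N\ge D_\infty+t$. Then with probability at least $1-\delta$, every $H$ satisfies*
$$\mathrm{GE}(H)\le CK\sqrt{\frac{D+t}{N}}\qquad\text{if }p=1,\tag{3}$$
$$\mathrm{GE}(H)\le CK\big(K+\sqrt{R(H)}\big)\sqrt{\frac{D+D_\infty+t}{N}}\qquad\text{if }p=2.\tag{4}$$
*For $p=1$ and $N\ge D_\infty+1$, we also have $\mathbb E\sup_H\mathrm{GE}(H)\le CK\sqrt{D/N}$.*

**Remarks.** The choice $\varepsilon=\kappa/\rho$ gives $K=2\kappa$. The amplitude then enters only through the resolution, which, unlike in (1), does not shrink with $N$. The condition on $N$ is of the same kind as the one that (1) needs to give less than $K_0$. Applying Theorem 1 to a finite net with all $\varepsilon_l=0$, and adding the discretization error, returns a single-scale bound of the form (1).

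For the converse, let $T^+$ be obtained from $T$ by appending $\lceil\log_2N\rceil$ frequencies at which every response equals $1$. This does not increase $D$ or $D_\infty$. A *Huber loss* is the convex, smooth, $1$-Lipschitz function of $|y-\hat y|$ that is quadratic below a threshold and has slope $1$ above it.

**Theorem 2 (Lower bound for every class).** *Let $T\subseteq[-1,1]^n$ be nonempty and compact, $N\ge1$, and $0<\kappa\le\rho$. On any graph with $n+\lceil\log_2N\rceil$ nodes there are a scalar-valued $1$-Lipschitz map $\Psi_1$, a Huber loss, and a bounded distribution satisfying Assumption 2 with $p=G=1$, such that every empirical risk minimizer of the one-layer GCN over $T^+$ satisfies*
$$\mathbb E\,\mathrm{GE}(\hat H_N)\ge c\,\kappa\sqrt{\mathfrak D_N(T,\kappa/\rho)/N}.$$

**Remarks.** Take the worst case over maps $\Psi_1$, Lipschitz losses and distributions satisfying the assumptions. For $N\ge1+\ln\mathcal N(T,\|\cdot\|_\infty,\kappa/\rho)$, the two theorems give
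$$\sup\ \mathbb E\,\mathrm{GE}(\hat H_N)\asymp\kappa\sqrt{\mathfrak D_N(T,\kappa/\rho)/N}.$$
If $T$ contains the identity filter, the same lower-bound construction works for $L$ layers over $T^+$, with identity maps between them. By (2), the upper bound with $\varepsilon_l=\kappa/(\rho L)$ exceeds it by at most a factor $CL^{3/2}$.

**Proof outline.** A filter sees its input only through an energy profile, but that profile depends on the earlier layers. We therefore expand the hidden signal into the increments of a chain and approximate the next filter separately on each increment. This is a multiscale version of layerwise covering (Bartlett et al., 2017), related to the chain rule of Maurer (2014). Concentration bounds the first link of the chain by $K$ in place of $\rho$, and the later links cost $\rho\varepsilon$.

For the converse, we adapt Talagrand's growth argument to show that a space without a good chain carries Lipschitz functions of large Rademacher average. A Lipschitz extension realizes them in a GCN. Magen & Shamir (2023) also use Lipschitz extensions for lower bounds.

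**Limitations.** (i) The bounds are matched for Lipschitz losses and one channel, in the stated range of $N$. We do not determine the optimal dependence on depth. (ii) The sharp lower bounds use general Lipschitz activations, as SCG's model permits. For entrywise ReLU we prove only the weaker Proposition 2. (iii) The graph operators are fixed.

### 3.3 The Dependence on Graph Size

Assumptions 1 and 2 hold in the three corollaries.

**Corollary 1 (Bounded spectra).** *Suppose $T_l$ lies in a linear space of dimension $k_l\ge1$. Then Theorem 1 holds with $K=2\kappa$ and*
$$D+D_\infty\le C\ln(eL\rho/\kappa)\sum_lk_l .$$

With $n_f$ filter taps on $n$ nodes, one can take $k_l=C_lC_{l-1}\min(n_f,n)$. This removes the factor $\sqrt{\ln N}$ from Corollary 2 of SCG.

**Corollary 2 (Lipschitz spectra).** *Suppose there is one channel, the eigenvalues lie in $[0,1]$, and every spectrum is a $P$-Lipschitz function of the eigenvalue, with $P\ge1$. If $p=1$ and $N\ge CL^2P\rho/\kappa+t$, then with probability at least $1-\delta$, every $H$ satisfies*
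$$\mathrm{GE}(H)\le C\,\frac{L\sqrt{P\kappa\rho}+\kappa\sqrt t}{\sqrt N}.$$
*For $p=2$ the same holds with an extra factor $\kappa+\sqrt{R(H)}$.*

The error thus scales with the geometric mean of fluctuation and amplitude. For bounded $\rho$, the rate is $N^{-1/2}$ uniformly over graphs, in place of $N^{-1/6}$.

**Corollary 3 (Low-pass spectra).** *Suppose there is one channel and $\sum_jh_j^2\le A^2$ on every $T_l$, with $A\ge1$. Then Theorem 1 holds with $K\le2\rho$, $D_\infty=0$ and $D\le CL^3A^2$.*

This covers the decay $|h_j|\le A_{\rm pass}j^{-k}$ used to prove Corollary 4 of SCG. The rate is $N^{-1/2}$ for every $k>1/2$, whereas SCG approaches that exponent only as $k\to\infty$.

For white Gaussian signals, $\kappa\asymp1$ and $\rho\asymp\sqrt n$. Corollary 2 is sharp for this specific input law.

**Theorem 3 (White noise).** *Let $S$ be one quarter of the Laplacian of the path on $n\ge C$ nodes, and let $x\sim N(0,I_n)$. Let $T$ consist of the spectra of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. There is a $1$-Lipschitz map $\Psi:\mathbb R^n\to[-\frac14,\frac14]$ with $\Psi(0)=0$ such that the networks $\Phi_h(x)=\Psi(h*x)$, $h\in T$, have the following properties.*

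*(a) Let $y$ be an independent uniform sign, and use the Huber loss with threshold $1/2$. For $N\ge C\sqrt n$,*
$$c\,n^{1/4}/\sqrt N\le\mathbb E\,\mathrm{GE}(\hat H_N)\le C\,n^{1/4}/\sqrt N .$$

*(b) Let $y=\Phi_h(x)+e$, with independent $e\sim N(0,1)$ and unknown $h\in T$. For $N\le c\sqrt n$, every estimator $\hat\Phi$ satisfies $\sup_h\mathbb E\|\hat\Phi-\Phi_h\|_{L^2}^2\ge c$.*

In particular, the constant hidden in the $N^{-1/6}$ bound of SCG cannot be independent of $n$, even for Gaussian inputs. The next result shows that standard activations also incur a polynomial dependence.

**Proposition 2 (ReLU).** *For every integer $k\ge1$ there are a graph on $n\asymp k^3$ nodes, with eigenvalues in $[0,1]$, and a two-layer GCN with the following properties. It uses entrywise ReLU and linear pooling maps of norm $1$. Its first filter ranges over the $1$-Lipschitz functions vanishing at $0$, and its second filter is the identity. For $x\sim N(0,I_n)$, a constant label and a Huber loss, $\mathbb E\sup_H\mathrm{GE}(H)\ge c\,n^{1/6}/\sqrt N$ for all $N$.*

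**Comparison with state-of-the-art bounds.** Table 1 compares the methods in the setting of Theorem 3(a). The second and third rows are our evaluations of the cited methods. The second minimizes $\eta\sqrt n+(\eta N)^{-1/2}$ over the radius $\eta$ of a sup-norm net.

*Table 1: One layer, Lipschitz spectra, white Gaussian input, $N\ge C\sqrt n$.*

| Work | Technique | Error |
|---|---|---|
| SCG, Corollary 3 | Single spectral net | $N^{-1/6}$, with a constant that must grow with $n$ |
| Method of SCG and Bubeck & Sellke (2021) | Optimized single net | $(\sqrt n/N)^{1/3}$ |
| Maurer (2016) | Vector contraction | $(n/N)^{1/2}$ |
| **This paper** | Spectral chaining | $\Theta\big((\sqrt n/N)^{1/2}\big)$ |

## 4 Conclusions

The chaining dimension of the spectra at resolution $\kappa/\rho$ bounds the generalization error of deep GCNs. In the setting of Theorem 2, it determines the worst-case error up to constants. Regular spectra remove the dependence on graph size when the signals have bounded energy. When the energy is constant per node, Lipschitz spectra reduce the worst-case sample requirement to order $\sqrt n$, and no further. The sharp exponent for entrywise ReLU and the sharp dependence on depth are not settled here.

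## A Appendix

### A.1 Published tools

We use symmetrization and the inequalities of Hoeffding and Fano (Wainwright, 2019). We also use McShane's theorem: a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension. The next two results are in Talagrand (2021).

**Bernoulli minoration.** If vectors $u_1,\dots,u_k$ have entries bounded by $b$ and mutual distances at least $a$, then
$$\mathbb E\max_i\langle s,u_i\rangle\ge c\min\{a\sqrt{\ln k},\,a^2/b\}.\tag{5}$$

**Majorizing measure theorem.** For a centered Gaussian process $(X_h)_{h\in T}$ with canonical distance $d$, there are sets $B_k\subseteq T$ with $|B_k|\le2^{2^k}$ and $\sup_h\sum_{k\ge0}2^{k/2}d(h,B_k)\le C\,\mathbb E\sup_hX_h$.

### A.2 Proof of Theorem 1

**Lemma 1 (Chains pass through layers).** *Suppose $D\le N$, and let $M$ be the largest integer with $D4^M\le N$. Let $\nu$ be a finite measure on pairs $(x,y)$ with $u=\|U\|_{L^2(\nu)}<\infty$. One can assign to each $H$ functions $Z^0,\dots,Z^M\in L^2(\nu)$ such that:*

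*(i) for each $m$, the tuple $(Z^0,\dots,Z^m)$ takes at most $\exp(2D4^m)$ values as $H$ varies;*

*(ii) $\sum_{m=0}^M2^m\|\Phi_H-Z^m\|_{L^2(\nu)}\le7\varepsilon u$.*

*Proof.* Norms of signals are taken in $L^2(\nu)$. Put $D_l=\mathfrak D_N(T_l,\varepsilon_l)$. We approximate $z_l$ by induction on $l$, and let $e_l$ bound the corresponding sum in (ii) for all $H$. For $l=0$, take $Z^m=x$ and $e_0=0$.

Suppose the $Z^m$ approximate $z_{l-1}$. Set $\Delta_0=Z^0$ and $\Delta_i=Z^i-Z^{i-1}$. Since $\|z_{l-1}\|\le u$, the triangle inequality gives
$$\sum_{i=0}^M2^i\|\Delta_i\|\le u+3e_{l-1}.\tag{6}$$
A nonzero signal $\Delta$ has the energy profile $Q_j(\Delta)=\|\Delta\|^{-2}\int\hat\Delta_j\hat\Delta_j^\top d\nu$. For $\Delta=0$ choose any profile. By Parseval's identity, $\|h*\Delta\|=\|h\|_{Q(\Delta)}\|\Delta\|$.

For each $\Delta$, fix a $(D_l,\varepsilon_l)$-chain of $(T_l,\|\cdot\|_{Q(\Delta)})$. It includes the levels $0,\dots,M$ because $D_l\le D$. Let $\pi_k(h,\Delta)$ be a point of its $k$th set nearest to $h$. Define
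$$Y^m=\sum_{i=0}^m\pi_{m-i}(h^l,\Delta_i)*\Delta_i ,$$
and approximate $z_l$ by $\Psi_l(Y^m)$.

Given $(Z^0,\dots,Z^m)$, the tuple $(Y^0,\dots,Y^m)$ is determined by the points $\pi_k(h^l,\Delta_i)$ with $i+k\le m$. The logarithm of the number of choices is at most
$$D_l\sum_{i=0}^m\sum_{k=0}^{m-i}4^k\le\tfrac{16}9D_l4^m .$$
Summing over layers proves (i).

Since $\|h^l\|_\infty\le1$ and $\Psi_l$ is $1$-Lipschitz,
$$\|z_l-\Psi_l(Y^m)\|\le\|z_{l-1}-Z^m\|+\sum_{i=0}^m\|\Delta_i\|\,\|h^l-\pi_{m-i}(h^l,\Delta_i)\|_{Q(\Delta_i)} .$$
Multiply by $2^m=2^i2^{m-i}$ and sum over $m$. By (6), we may take $e_l=e_{l-1}+\varepsilon_l(u+3e_{l-1})$. Hence $u+3e_L=u\prod_l(1+3\varepsilon_l)\le u\exp(3\varepsilon)$. As $\varepsilon\le1$, this gives $e_L\le7\varepsilon u$. ∎

Write $\xi_H=f_H-\mathbb Ef_H$. An argument $(i)$ denotes evaluation at $(x_i,y_i)$.

**Lemma 2.** *Fix the sample and a set $\mathcal A$ of networks. Let $\varphi_i:\mathbb R\to\mathbb R$ be $w_i$-Lipschitz, with $w_i>0$. Put $v_H=(\varphi_i(\xi_H(i)))_{i\le N}$ and $r=\sup_{\mathcal A}|v_H|$. For $q\ge1$,*
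$$\Big(\mathbb E_s\sup_{\mathcal A}|\langle s,v_H\rangle|^q\Big)^{1/q}\le C\sqrt{D+q}\,\Big[r+\varepsilon\Big(\sum_iw_i^2\big(G^2U(i)^2+\rho^2\big)\Big)^{1/2}\Big].\tag{7}$$

*Proof.* If $D>N$, use Cauchy–Schwarz. Otherwise apply Lemma 1 with $\nu=\sum_iw_i^2\delta_{(x_i,y_i)}+|w|^2\mu$. The map
$$Z\mapsto\Big(\varphi_i\Big(f(y_i,Z(i))-\int f(y,Z)\,d\mu\Big)\Big)_{i\le N}$$
is $\sqrt2G$-Lipschitz from $L^2(\nu)$ to $\mathbb R^N$, and it sends $\Phi_H$ to $v_H$. The images $v^m$ of the $Z^m$ therefore satisfy
$$\sum_m2^m|v_H-v^m|\le\eta:=10G\varepsilon u .$$
Since $G^2\mathbb EU^2\le\rho^2$, the number $\eta$ is at most ten times the second term in the bracket of (7).

Set $d^0=v^0$ and $d^m=v^m-v^{m-1}$. The vector $d^m$ takes at most $\exp(2D4^m)$ values, and $\sum_m2^m|d^m|\le r+3\eta$ for $H\in\mathcal A$. Let $\tau\ge0$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\tau}$,
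$$|\langle s,d^m\rangle|\le3\cdot2^m\sqrt{D+\tau}\,|d^m|$$
for all $m$ and all values of $d^m$. Also $N<D4^{M+1}$, so
$$|\langle s,v_H-v^M\rangle|\le\sqrt N\,2^{-M}\eta\le2\sqrt D\,\eta .$$
Sum these bounds and integrate the tail. ∎

**Proof of Theorem 1.**

*(I) Envelopes.* Sup-norm nets partition the networks into at most $\exp(D_\infty)$ cells $\alpha$, with centers $H_\alpha$, such that
$$|\Phi_H(x)-\Phi_{H_\alpha}(x)|\le2\varepsilon U(x)\qquad\text{for all }H\in\alpha\text{ and all }x .$$
Indeed, layer $l$ increases the discrepancy by at most $\varepsilon_lU(x)$. When $\varepsilon=1$, one cell suffices because $|\Phi_H|\le U$. On the cell $\alpha$,
$$|\xi_H|\le F_\alpha:=|\xi_{H_\alpha}|+2\varepsilon GU+2K .$$
Moreover, $F_\alpha\ge\varepsilon(GU+\rho)$ and $\|F_\alpha\|_{\psi_2}\le a:=5K$.

*(II) The linear term.* Let $V^2=\max_\alpha\sum_iF_\alpha(i)^2$. Then $\mathbb E\exp(V^2/a^2)\le2^N\exp(D_\infty)$. Since $N\ge D_\infty+t$, it follows that $\|V\|_{L^t}\le Ca\sqrt N$.

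Apply Lemma 2 to all networks, with $\varphi_i$ the identity. The bracket in (7) is at most $2V$. Symmetrization gives
$$\Big\|\sup_H\Big|\sum_i\xi_H(i)\Big|\Big\|_{L^t}\le CK\sqrt{N(D+t)}.\tag{8}$$
Markov's inequality yields (3), with failure probability at most $e^{-t}$. The case $t=1$ of (8) is the bound in expectation.

*(III) The quadratic term.* Let
$$X_\alpha=\sup_{H\in\alpha}\Big|\sum_i\big(\xi_H(i)^2-\mathbb E\xi_H^2\big)\Big| .$$
Apply Lemma 2 to the cell, with $\varphi_i(v)=\min\{v^2,F_\alpha(i)^2\}$ and $w_i=2F_\alpha(i)$. The bracket is at most $3(\sum_iF_\alpha(i)^4)^{1/2}$. Symmetrization gives $\mathbb EX_\alpha\le Ca^2\sqrt{ND}$.

The $i$th Doob martingale difference of $X_\alpha$ is bounded in absolute value by $F_\alpha(i)^2+\mathbb EF_\alpha^2$. This bound is independent of the earlier samples and has sub-exponential norm at most $Ca^2$. The conditional moment generating function of the difference is therefore at most $\exp(C\theta^2a^4)$ for $|\theta|\le c/a^2$. Chernoff's bound gives
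$$\mathbb P\big(X_\alpha>\mathbb EX_\alpha+Ca^2\sqrt{Nq}\big)\le e^{-q}\qquad(0<q\le N).$$
Take $q=D_\infty+t$ and a union bound over cells. With probability at least $1-e^{-t}$,
$$\max_\alpha X_\alpha\le CK^2\sqrt{N(D+D_\infty+t)} .$$

Finally, $f_H^2-\mathbb Ef_H^2=2(\mathbb Ef_H)\xi_H+\xi_H^2-\mathbb E\xi_H^2$, and $|\mathbb Ef_H|\le\sqrt{R(H)}$ when $p=2$. Combining (II) and (III) proves (4), since $2e^{-t}\le\delta$. ∎

### A.3 Proof of Theorem 2

For a nonempty finite semi-metric space $A$, define
$$W(A)=\frac1{\sqrt N}\sup_{\varphi_1,\dots,\varphi_N}\mathbb E\max_{u\in A}\sum_{i=1}^Ns_i\varphi_i(u),$$
where the $\varphi_i$ are $1$-Lipschitz. This functional is nonnegative, and it is monotone under inclusion by McShane's theorem. Adding constants to the $\varphi_i$ does not change the expectation, so the supremum is attained. Balls $B(u,r)$ are closed.

**Lemma 3 (Growth).** *If points $u_1,\dots,u_k$ of a finite space have mutual distances greater than $r$, then*
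$$W\Big(\bigcup_jB(u_j,r/8)\Big)\ge\min_jW\big(B(u_j,r/8)\big)+c\,r\sqrt{\min(\ln k,N)} .$$

*Proof.* On the $j$th ball take optimal functions $\varphi^j_i$ that vanish at $u_j$. They are bounded by $r/8$. Draw independent uniform vectors $v^j\in\{\pm1\}^N$, and set $\varphi_i=\varphi_i^j+rv^j_i/4$ on that ball. Points in different balls are at least $3r/4$ apart, and their values differ by at most $3r/4$. So each $\varphi_i$ is $1$-Lipschitz.

Let $J$ maximize $\langle s,v^j\rangle$, with ties broken uniformly. Given $s$, the index $J$ is uniform. Restricting the maximum to the $J$th ball and averaging over the $v^j$ gives
$$W\Big(\bigcup_jB(u_j,r/8)\Big)\ge\frac1k\sum_jW\big(B(u_j,r/8)\big)+\frac r{4\sqrt N}\,\mathbb E\max_j\langle s,v^j\rangle .$$
The variables $\langle s,v^j\rangle$ are independent sums of $N$ signs. Apply (5) to the indicators of $k$ disjoint sets of size $N$. ∎

**Lemma 4 (Small averages give a chain).** *A finite space $X$ of diameter at most $1$ has a $(D,1/4)$-chain for every $D\ge C(1+W(X))^2$.*

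*Proof.* Put $r_j=8^{-j}$, and let $\pi_0$ map $X$ to one fixed point. For each $j\ge1$, select centers greedily. Among the points farther than $r_j$ from all earlier level-$j$ centers, choose one that maximizes $W(B(\cdot,r_{j+1}))$, until no point remains. Let $\pi_j(u)$ be the first center within distance $r_j$ of $u$.

The point $\pi_j(u)$ lies in $B(\pi_{j-1}(u),2r_{j-1})$. Let $k_j=k_j(u)$ be its rank, in order of selection, among the level-$j$ centers in this ball. The point $u$ was available when each of the first $k_j$ of these centers was chosen. Their balls of radius $r_{j+1}$ therefore have $W$-value at least $W(B(u,r_{j+1}))$. These balls lie in $B(u,r_{j-2})$, so Lemma 3 gives
$$c\,r_j\sqrt{\min(\ln k_j,N)}\le W\big(B(u,r_{j-2})\big)-W\big(B(u,r_{j+1})\big).$$
The right sides sum to at most $3W(X)$. Consequently,
$$\sum_{j\ge1}r_j\sqrt{\min(\ln(4k_j^2),N)}\le C(1+W(X)).\tag{9}$$

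The sequence $(k_1,\dots,k_j)$ determines $\pi_j(u)$. Give it the cost $\gamma_j(u)=\sum_{i\le j}\ln(4k_i^2)$, with $\gamma_0=0$. The sum of $e^{-\text{cost}}$ over all finite sequences of positive integers is $\sum_{j\ge0}(\pi^2/24)^j<2$. Hence at most $2e^\tau$ sequences have cost at most $\tau$. For $D\ge2$, the sets
$$A_m=\{\pi_j(u):u\in X,\ j\ge0,\ \gamma_j(u)\le D4^m/2\}$$
thus satisfy $\ln|A_m|\le D4^m$.

Fix $u$. For each $m$ with $D4^m\le N$, let $j$ be the largest index with $\gamma_j(u)\le D4^m/2$. Then $d(u,A_m)\le r_j$ and $D4^m\le2\min(\gamma_{j+1}(u),N)$. Grouping the levels $m$ by this index gives
$$\sum_m2^md(u,A_m)\le\frac C{\sqrt D}\sum_{j\ge0}r_j\sqrt{\min(\gamma_{j+1}(u),N)}\le\frac C{\sqrt D}\sum_{i\ge1}r_i\sqrt{\min(\ln(4k_i^2),N)} .$$
The last step uses subadditivity of $v\mapsto\sqrt{\min(v,N)}$ and $\sum_{j\ge i-1}r_j\le10r_i$. Now apply (9). ∎

**Proof of Theorem 2.** Put $\varepsilon=\kappa/\rho$. By scaling inputs, labels, outputs and the Huber threshold together, we may assume $\kappa=3$ and $\rho=3/\varepsilon$.

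*(I) Bounding the chaining dimension.* Let $d_Q(h,h')=\min\{1,\|h-h'\|_Q/\varepsilon\}$. Let $W_*\le\sqrt N$ be the supremum of $W(X)$ over all $Q$ and all finite subspaces $X$ of $(T,d_Q)$.

Given $Q$, apply Lemma 4 to a finite $(8\sqrt N)^{-1}$-net, with $D=\lceil C(1+W_*)^2\rceil$. Since $\sum_m2^m\le2\sqrt N$, the result is a $(D,1/2)$-chain for $(T,d_Q)$. All distances to its sets are below $1$, so the truncation in $d_Q$ is inactive. Therefore
$$\mathfrak D_N(T,\varepsilon)\le C(1+W_*)^2.\tag{10}$$

*(II) Building the network.* Fix $Q$, a finite set $X\subseteq T$, and $1$-Lipschitz functions $\varphi_1,\dots,\varphi_N$ on $(X,d_Q)$. After subtracting constants, $|\varphi_j|\le1$. By a volume comparison, the unit ball of $\mathbb R^{\lceil\log_2N\rceil}$ contains points $w_1,\dots,w_N$ at mutual distances at least $1/2$. Let $a=(\sqrt{Q_j}/\varepsilon)_{j\le n}$. In Fourier coordinates, with $\odot$ the entrywise product, define
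$$\Psi_1(h\odot a,w_j)=\varphi_j(h)/4\qquad(h\in X,\ j\in[N]).$$
For equal $j$, two values differ by at most $|(h-h')\odot a|$. For different $j$, they differ by at most $1/2$. So the map is well defined and $1$-Lipschitz. Extend it by McShane's theorem and clip it to $[-\frac14,\frac14]$.

Let $\hat x=(a,w_J)$ with $J$ uniform on $[N]$, and let $y$ be an independent uniform sign. On the range of the network, the Huber loss with threshold $1/2$ equals $\frac34-y\hat y$. The centered loss is bounded by $1/4$ and $U\le9/(4\varepsilon)$, so Assumption 2 holds.

*(III) Its generalization error.* Every network has risk $3/4$. Hence
$$\mathrm{GE}(\hat H_N)\ge\frac1{4N}\max_{h\in X}\sum_jY_j\varphi_j(h),\qquad Y_j=\sum_{i:J_i=j}y_i .$$
The vector $(Y_j)$ has the same law as $(s_j|Y_j|)$ with $s$ independent. The means $\mathbb E|Y_j|$ are equal, and are at least $(1-1/N)^{N-1}\ge1/e$. Jensen's inequality gives
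$$\mathbb E\,\mathrm{GE}(\hat H_N)\ge\frac1{4eN}\,\mathbb E\max_{h\in X}\sum_js_j\varphi_j(h).$$
A suitable choice of $Q$, $X$ and the $\varphi_j$ makes this at least $cW_*/\sqrt N$. Alternatively, the constant map $\Psi_1\equiv1/4$ gives expected error $\mathbb E|\sum_iy_i|/(4N)\ge c/\sqrt N$. Take the better construction and use (10). ∎

### A.4 Proofs of Corollaries 1–3

Sup-norm nets of radii $u_m=\varepsilon_l4^{-m}/2$ are nets for every $\|\cdot\|_Q$, and $\sum_m2^mu_m\le\varepsilon_l$. For the first two corollaries we use these nets with $\varepsilon_l=\kappa/(\rho L)$.

**Corollary 1.** The volume bound gives entropy at most
$$k_l\ln(1+2/u_m)\le4^mk_l\ln(1+4/\varepsilon_l).$$
Thus layer $l$ contributes at most $\lceil k_l\ln(1+4/\varepsilon_l)\rceil$ to each of $D$ and $D_\infty$. ∎

**Corollary 2.** A class of $P$-Lipschitz functions from $[0,1]$ to $[-1,1]$ has sup-norm entropy at most $CP/u$ at radius $u\le1$ (Wainwright, 2019, Chapter 5). Layer $l$ therefore contributes at most $CP/\varepsilon_l$, and $D+D_\infty\le CL^2P\rho/\kappa$. Apply Theorem 1. ∎

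**Corollary 3.** Let $g_j$ be independent standard Gaussians. The process $\sum_jg_j\sqrt{Q_j}\,h_j$ has canonical distance $\|\cdot\|_Q$, and its expected supremum is at most $A$ by Cauchy–Schwarz. Take the sets $B_k$ from the majorizing measure theorem. For any integer $b\ge0$, the sets $A_m=B_{2(m+b)}$ form a $(4^b,CA2^{-b})$-chain. Hence $\mathfrak D_N(T_l,1/L)\le CA^2L^2$. Apply Theorem 1 with $\varepsilon_l=1/L$. ∎

### A.5 Proof of Theorem 3

The low frequencies of the filter will store a codeword. The map $\Psi$ reads it from band energies and uses it to select a function of the high frequencies.

*(I) Filters.* The eigenvalues are $\sin^2(\pi j/(2n))$ for $0\le j<n$, with gaps at most $\pi/(2n)$. Every subinterval of $[0,1]$ of length $w\ge6/n$ therefore contains at least $wn/4$ of them. Set
$$m=\lfloor\sqrt n/400\rfloor,\qquad q=\lfloor n/(16m)\rfloor,\qquad\tau=1/(8m).$$
Split $[0,1/2]$ into $m$ equal bands, and select $q$ eigenvalues in the middle half of each. Also select $m$ eigenvalues in $[3/4,1]$.

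A greedy choice and Hoeffding's inequality give $\Omega\subseteq\{0,1\}^m$ with $|\Omega|\ge e^{m/8}$ and mutual Hamming distances at least $m/4$. For $\omega\in\Omega$, define $h_\omega$ on band $b$ as the trapezoid that vanishes at the endpoints and equals $\tau\omega_b$ on the middle half. On $[1/2,1]$, put $h_\omega(\lambda)=\min\{\lambda-\frac12,\frac14\}$. Then $h_\omega\in T$.

*(II) The map $\Psi$.* For a signal $u$, let $\beta(u)_b$ be the norm of its $q$ selected coefficients in band $b$. Let $u'\in\mathbb R^m$ be its selected high-frequency coefficients. Both maps are $1$-Lipschitz. The points $p_\omega=\tau\sqrt q\,\omega$ have mutual distances at least
$$\sqrt{qm}/(16m)\ge\sqrt{n/32}/(16m)>4 .$$
Put $v_\omega=(2\omega-\mathbf 1)/\sqrt m$ and $\operatorname{clip}(a,b)=\max\{-b,\min\{a,b\}\}$. Define
$$\Psi(u)=\frac14\sum_{\omega\in\Omega}\operatorname{clip}\Big(\langle v_\omega,u'\rangle,\ \min\big\{1,(2-|\beta(u)-p_\omega|)_+\big\}\Big).$$
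Each summand is $1$-Lipschitz and vanishes outside the open set $\{|\beta(u)-p_\omega|<2\}$. These sets are disjoint, and a segment joining two of them contains a point outside both. Hence $\Psi$ is $1$-Lipschitz, $|\Psi|\le1/4$, and $\Psi(0)=0$.

*(III) Separation.* The entries of $\chi=\beta(x)$ are chi variables with $q$ degrees of freedom, so $\mathbb E(\chi_b-\sqrt q)^2\le2$. The event $\mathcal G=\{\tau|\chi-\sqrt q\,\mathbf 1|\le1\}$ thus has probability at least $1-2m\tau^2\ge1/2$. It is independent of $x'$.

Since $\beta(h_\omega*x)=\tau\,\omega\odot\chi$, on $\mathcal G$ we have
$$\psi_\omega(x):=\Phi_{h_\omega}(x)=\tfrac14\operatorname{clip}\big(\langle v_\omega,x'\rangle/4,\,1\big)\qquad\text{for all }\omega\in\Omega .$$
For $\omega\ne\omega'$, the standard Gaussians $\langle v_\omega,x'\rangle$ and $\langle v_{\omega'},x'\rangle$ have correlation at most $1/2$. With probability at least $c$, the first exceeds $1$ and the second is negative. Consequently, for a universal $c_0>0$,
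$$\mathbb E(\psi_\omega-\psi_{\omega'})^2\ge c_0.\tag{11}$$

*(IV) Part (a).* The loss is $\frac34-y\Phi_h(x)$, so every risk equals $3/4$ and
$$\mathrm{GE}(\hat H_N)\ge N^{-1}\max_\omega\sum_iy_i\psi_\omega(x_i).$$
Let $N\ge Cm$. Apply (11), Hoeffding's inequality and a union bound over at most $4^m$ pairs. With probability at least $1/2$, the vectors $(\psi_\omega(x_i))_i$ have mutual distances at least $\sqrt{c_0N/2}$. On this event, (5) bounds the expectation of the maximum over the labels from below by $c\sqrt{Nm}$. This proves the lower bound. The upper bound follows from Theorem 1 and the estimate in the proof of Corollary 2, with $\kappa=1$ and $\rho=C\sqrt n$.

*(V) Part (b).* The sample laws for two codewords have Kullback–Leibler divergence $\frac N2\mathbb E(\psi_\omega-\psi_{\omega'})^2\le N/8$. By Fano's inequality, any decoder of a uniform codeword errs with probability at least $1-(N+8\ln2)/m$. This is at least $1/2$ when $N\le m/4$ and $n$ is large. Decode by the $\psi_\omega$ nearest to $\hat\Phi$. By (11), a decoding error forces squared $L^2$ error at least $c_0/4$. ∎

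### A.6 Proof of Proposition 2

For $j\in[k]$, take disjoint cliques $A_j$ and $B_j$ of sizes $q_j=k^2+jk$ and $4k^2$. Then $5k^3\le n\le6k^3$. Let $S$ be the Laplacian divided by $4k^2$. Its nonzero eigenvalue is $\lambda_j=\frac14+\frac j{4k}$ on $A_j$, and $1$ on $B_j$. For every $\omega\in\{0,1\}^k$, the values
$$h_\omega(0)=0,\qquad h_\omega(\lambda_j)=\omega_j/(4k),\qquad h_\omega(1)=1/4$$
extend to a $1$-Lipschitz function.

Fix a node $i_j\in B_j$. After the first ReLU, pool with the orthonormal rows $(e_{i_j}-q_j^{-1/2}\mathbf 1_{A_j})/\sqrt2$. After the second ReLU, pool with $k^{-1/2}\mathbf 1$. Let $x^\circ$ be $x$ with its average on each clique removed, and put
$$w_j=\tfrac14(x^\circ_{i_j})_+,\qquad a_j=\frac1{4k\sqrt{q_j}}\sum_{i\in A_j}(x_i^\circ)_+,\qquad V_j=\min(w_j,a_j).$$
The output is
$$(2k)^{-1/2}\sum_j(w_j-\omega_ja_j)_+=(2k)^{-1/2}\sum_j(w_j-\omega_jV_j).$$

We have $\mathbb Ea_j=\sqrt{q_j-1}/(4k\sqrt{2\pi})\ge c$ and $\mathbb Ea_j^2\le1/8$. By the Paley–Zygmund inequality and the independence of $a_j$ and $w_j$, we get $\mathbb P(V_j\ge c)\ge c$. Also $\mathbb P(V_j=0)\ge1/2$ and $\mathbb EV_j^4\le C$.

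Let $\Delta_j$ be the sample mean of $V_j$ minus its expectation. Then $\mathbb E\Delta_j^2\ge c/N$ and $\mathbb E\Delta_j^4\le C/N^2$, so Hölder's inequality gives $\mathbb E|\Delta_j|\ge c/\sqrt N$.

For $y\equiv-1$, the Huber loss with threshold $1/2$ equals the output plus $3/4$. As $\omega$ varies, the largest and smallest values of $R-R_N$ differ by $(2k)^{-1/2}\sum_j|\Delta_j|$. Therefore
$$\mathbb E\sup_H\mathrm{GE}(H)\ge c\sqrt{k/N}\ge c\,n^{1/6}/\sqrt N.\qquad∎$$
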